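# Exponential Depth in Equivariant Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order relations are commonly learned by passing messages between nodes and hyperedges, which takes many layers to connect distant parts of the input. The Equivariant Hypergraph Neural Network (EHNN) of Kim et al. instead uses every equivariant linear map between features on unordered node sets, so any two sets interact in one layer. We ask how many such layers can be needed to separate two hypergraphs on $n$ nodes when width and hidden order are unlimited. The answer is $2^{\Theta(n)}$. An uncertainty principle shows that $O(n2^{n/2})$ layers suffice whenever any number does. Conversely, we construct hypergraphs of bounded order and degree that EHNN separates only with $2^{\Omega(n)}$ layers and hidden order $\Omega(n)$, while networks on ordered tensors separate them with $O(\log n)$ layers and constant order. We also prove that deciding whether any EHNN separates two given hypergraphs is EXPTIME-complete.

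## 1 Introduction

A hypergraph records relations among any number of entities. Most neural networks for such data exchange messages between incident nodes and hyperedges [5]. Information then travels a bounded distance per layer, and a long-range dependency requires a deep network.

Equivariant linear layers offer an alternative. Maron et al. [14] described all such layers for tensors indexed by ordered tuples of nodes. Kim et al. [12] described them for undirected hypergraphs, whose features are indexed by unordered sets, and called the resulting model EHNN. Its weights depend only on the orders of two sets and their overlap. Its layers are global, and they are maximally expressive among equivariant linear maps.

One might therefore expect that an EHNN never has to be very deep, at least if it may keep arbitrarily wide features on all node sets. The analogous statement for ordered tensors is true: with tensors of order $n$, constant depth separates any two non-isomorphic inputs, because the network can inspect every numbering of the nodes.

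We show that for unordered sets the worst-case depth is exponential, even on sparse inputs whose hyperedges have bounded order. The cause is a six-node gadget that carries two signs, of which a node set can read at most one. From such gadgets we build pairs of hypergraphs that an EHNN can separate only by following a given Turing machine step by step. This gives a depth lower bound of $2^{\Omega(n)}$, on inputs where ordered tensors of constant order need depth $O(\log n)$. It also makes separability by EHNN an EXPTIME-complete problem, so no polynomial-time test characterizes the expressive power of the model. In the other direction, we prove that the required depth is never much more than the square root of the number of node sets.

## 2 Preliminary and Related Work

We write $[n]=\{1,\dots,n\}$. A hypergraph $G=(V,E)$ has node set $V=[n]$ and a family $E$ of nonempty subsets of $V$. The *order* of a set is its size. We say that $G$ has *bandwidth at most $r$* if each hyperedge lies within $r$ consecutive nodes. This bounds both hyperedge orders and node degrees.

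**Equivariant Linear Layers.** A *signal* of order $K$ assigns a vector $\mathbf A(S)$ to each $S\subseteq V$ with $|S|\le K$. This is the tensor sequence of [12], with an entry at $\emptyset$ for invariant features. Up to reparameterization, the layer of [12] is

$$L(\mathbf A)(S)=\sum_{R}\mathbf A(R)\,\mathcal W(|R|,|S|,|R\cap S|)+\mathcal B(|S|).\tag{1}$$

We write $\mathcal T$ for the set of these maps on scalar signals with zero bias. It consists of all linear maps that commute with node permutations, so it is closed under composition. For $K=n$ it is the Terwilliger algebra of the hypercube [7].

**Equivariant Hypergraph Neural Networks.** We place no limit on the width or on the elementwise operations.

**Definition 1.** *Let $K$ be at least the largest hyperedge order. An EHNN of order $K$ and depth $T$ computes*

$$\mathbf A^0=\mathbb 1_E,\qquad \mathbf A^{t+1}=\rho_t\circ L_t(\eta_t\circ\mathbf A^t)\quad(0\le t<T),$$

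*where $L_t$ has the form (1) and $\eta_t,\rho_t$ are arbitrary elementwise maps. It separates $G$ and $G'$ if its outputs $\mathbf A^T(\emptyset)$ on them differ.*

On two fixed inputs, MLPs can interpolate any $\eta_t$ and $\rho_t$. Taking $\eta_t$ to be a one-hot encoding realizes every layer whose output at $S$ depends only on $|S|$ and the multiset of triples $(|R|,|R\cap S|,\mathbf A^t(R))$. Our lower bounds therefore also cover EHNN-MLP and EHNN-Transformer [12], residual connections, and sparse variants that keep features only on nodes and hyperedges.

**Features on Unordered Sets.** Set-indexed networks on graphs appear in [17, 22]. The closest mathematical work is by Buchwalder [2], who studied algebras of set functions that are closed under $\mathcal T$ and found one that is not the invariant algebra of a permutation group. The existence of a gap between this closure and the true invariants is thus due to him. We study how many steps the closure takes and how hard it is to compute.

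**Depth of Weisfeiler–Leman Refinement.** Networks on ordered tensors are closely tied to the $k$-dimensional Weisfeiler–Leman test ($k$-WL) [15]. Its iteration number has algebraic upper bounds [8] and lower bounds of the form $n^{\Omega(k)}$ [9, 20]. The lower bounds build on parity constructions [3] and their connection to XOR refutations [1], as ours does. A recent preprint proves that $k$-WL equivalence is EXPTIME-complete when $k$ is part of the input [18]. All these lower bounds restrict $k$: for $k=n$, the test decides isomorphism without iterating. Our results hold with no restriction on the order.

## 3 Depth of Equivariant Hypergraph Neural Networks

We first give the upper bound. We then pass from hypergraphs to parity systems, and from parity systems to Turing machines. Complete proofs are in Appendix A.1.

### 3.1 A Square-root Upper Bound

Each layer refines a partition of the node sets, which gives an immediate bound of $O(2^n)$ on the useful depth. The exponent can be halved.

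**Theorem 1.** *If some EHNN separates two hypergraphs on $n$ nodes, then one of depth at most $8(n+1)2^{n/2}+1$ does.*

The proof uses the fact that the Walsh–Hadamard transform is itself a layer of the form (1). Whenever a new feature appears, so does its transform. The two cannot both be concentrated on few sets [6, 21], so many sets must be refined at once. We combine this with Hopcroft's halving argument [11].

### 3.2 Hypergraph Pairs as Parity Systems

For the lower bound we use linear equations modulo two, in which certain variables may not be handled together. Below, $+$ between sets denotes symmetric difference.

**Definition 2.** *A parity system consists of a finite graph without isolated vertices and a list of axioms. Its vertices are called tiles and its edges conflicts. A word is a set of tiles containing no conflict, and words are compatible if their union is a word. The axioms are signed words $(w,s)$, where $s=\pm1$ and the words $w$ are distinct and nonempty.*

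**Definition 3.** *Let $\mathcal D_0$ consist of the axioms and $(\emptyset,+1)$. Let $\mathcal D_{t+1}$ consist of all sums*

$$(w_1+\dots+w_j,\ s_1\cdots s_j),\qquad j\ge0,\quad (w_i,s_i)\in\mathcal D_t,$$

*for which $w_1\cup\dots\cup w_j$ is a word. A signed word is derivable if it lies in some $\mathcal D_t$. The system has a refutation with $t$ rounds if $(\emptyset,-1)\in\mathcal D_t$. The refutation has width $K$ if this still holds when each union is limited to $K$ tiles.*

**Proposition 1.** *For every parity system with $M$ conflicts and every $n>7M$, there are connected hypergraphs $G,G'$ on $n$ nodes with the following properties.*

1. *If the system has a refutation, some EHNN separates $G$ and $G'$.*
2. *If an EHNN of order $K$ and depth $T$ separates $G$ and $G'$, the system has a refutation with $T+1$ rounds and width $K$.*

Each conflict becomes three pairs of nodes. A set that meets the pairs in sizes $1,1,1$ can detect the parity of swaps inside the pairs. A set that meets them in sizes $0,1,2$ can detect the parity of a permutation of the pairs. No set detects both. The two signs resemble the incompatible observables in parity proofs of quantum contextuality [16]. Linear layers preserve the signs a feature depends on, and elementwise maps can combine only compatible ones.

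### 3.3 Parity Systems for Turing Machines

We next make a parity system follow a computation. The input of the machine has two halves, so that two derived words can be joined and later taken apart.

**Definition 4.** *A two-sided machine is a deterministic Turing machine on cells $-m,\dots,m+1$, with a tape alphabet $\Sigma$ containing $\#$ and the following conventions.*

- *A letter is a symbol of $\Sigma$ or an end marker $\vdash,\dashv$, possibly paired with a state, in which case it is a head. There are also two idle letters $\triangleleft,\triangleright$.*
- *A configuration occupies an interval of cells containing $-1,\dots,2$. It has $\vdash$ in its first cell, $\dashv$ in its last, and no other end markers. It is either running, with one head and no idle letter, or idle. An idle configuration $ab$ consists of a left half $a={\vdash}\alpha{\triangleleft}$ ending in cell $0$ and a right half $b={\triangleright}\beta{\dashv}$, where $\alpha,\beta\in\Sigma^*$.*
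- *The step from an idle configuration replaces $\triangleleft\triangleright$ by $(q_0,\#)\#$. Every other step is determined by the head and the index of its cell. It moves the head to an adjacent cell, and may change the state and overwrite the symbol of $\Sigma$ it leaves. A head on an end marker may carry the marker along, which adds or deletes one symbol.*
- *The machine halts if no step is prescribed or the result would not be a configuration. It halts from every idle configuration $ab$, in a configuration denoted $\nu(ab)$. One halting configuration $c_*$ on cells $-1,\dots,2$ is designated as the target.*

Dependence on the cell index amounts to a read-only track. We call $a_0={\vdash}{\triangleleft}$ and $b_0={\triangleright}{\dashv}$ the *seeds*. Let $\mathcal L\ni a_0$ and $\mathcal R\ni b_0$ be sets of left and right halves, and let $\mathcal{LR}$ be the set of idle configurations they form. We call $(\mathcal L,\mathcal R)$ *closed* if every idle configuration $ab$ with $\nu(ab)\in\nu(\mathcal{LR})\cup\{c_*\}$ satisfies

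$$a\in\mathcal L\iff b\in\mathcal R.$$

**Proposition 2.** *Every two-sided machine yields a parity system in which halves are words and the following hold. A half is called derivable if it is derivable with sign $+1$.*

1. *For a fixed alphabet and state set, the system is constructible in polynomial time. It has $O(1)$ tiles per cell, and each conflict or axiom involves $O(1)$ consecutive cells.*
2. *The seeds are derivable. If $\nu(ab)=\nu(a'b')$ and three of $a,b,a',b'$ are derivable, so is the fourth. If $a,b$ are derivable and $\nu(ab)=c_*$, there is a refutation.*
3. *Let $(\mathcal L,\mathcal R)$ be closed. If there is a refutation with $t$ rounds and width $K\ge3$, then some configuration in $\mathcal{LR}$ reaches $c_*$ within $t$ steps, never occupying more than $K+1$ cells.*

Writing machine steps as local rules that apply in both directions is classical [19, 13]. The difficulty here is that sums of rules could skip through a computation, or could splice parts of unrelated configurations. We choose conflicts that prevent both.

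### 3.4 Exponential Depth and EXPTIME-Completeness

Applying the two propositions to a binary counter gives the lower bound.

**Theorem 2.** *There are constants $r$ and $\delta>0$ such that, for all large $n$, there are connected hypergraphs $G_n,G'_n$ on $n$ nodes, of bandwidth at most $r$, with the following property. Some EHNN separates them, and every EHNN that does so has depth at least $2^{\delta n}$ and order at least $\delta n$.*

The counter uses only the seeds. Other halves can store intermediate results for later use, which allows us to simulate an alternating machine.

**Theorem 3.** *Deciding whether some EHNN separates two given hypergraphs is EXPTIME-complete. It remains so for connected hypergraphs whose bandwidth is at most a suitable constant.*

By the time hierarchy theorem, the problem has no polynomial-time algorithm. In contrast, isomorphism of these hypergraphs is decidable in polynomial time, since their incidence graphs have bounded treewidth [10].

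**Comparison to Networks on Ordered Tensors.** The networks of [14] accept the same input, but their hidden tensors need not be symmetric. A divide-and-conquer argument in the manner of Grohe and Verbitsky [10] gives the following.

**Proposition 3.** *Any two non-isomorphic connected hypergraphs on $n$ nodes, of bandwidth at most $r$, are separated by an equivariant network on ordered tensors of order at most $6r$ and depth $O(\log n)$.*

**Corollary 1.** *Restricting hidden features to unordered sets can raise the depth needed for separation from $O(\log n)$ to $2^{\Omega(n)}$, and at the same time raise the order from $O(1)$ to $\Omega(n)$.*

**Comparison to Graph Inputs.** If the graph reconstruction conjecture holds, an EHNN can compute the isomorphism type of each induced subgraph from those with one node fewer. Depth $n+1$ then separates all non-isomorphic graphs. An analogue of Theorem 2 for ordinary graphs would therefore refute that conjecture.

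## 4 Conclusion

We showed that the worst-case depth at which EHNN separates two hypergraphs is $2^{\Theta(n)}$, and that deciding separability is EXPTIME-complete. Both results hold with unlimited width and hidden order, on inputs of bounded order and degree. They are worst-case statements, and our construction gives a large $r$ and a small $\delta$. The best exponent, which is at most $1/2$, and the smallest hyperedge order that permits exponential depth remain open.

## A Appendix

### A.1 Proofs

#### Extended Preliminary (Section 2)

Fix $G=(V,E)$, $G'=(V,E')$ and an order $K$. A channel of a network, evaluated on both inputs, is a pair of scalar signals. We view it as one function on two copies of the family of node sets, and let $\mathcal T$ act on each copy separately.

All algebras below use the pointwise product and contain the constants. Such an algebra consists of all functions that are constant on the parts of some partition. In particular, it is closed under arbitrary elementwise maps.

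Let $\mathcal A_0$ be the algebra generated by $(\mathbb 1_E,\mathbb 1_{E'})$. Put

$$\mathcal M_t=\operatorname{span}\{L\phi: L\in\mathcal T,\ \phi\in\mathcal A_t\},$$

and let $\mathcal A_{t+1}$ be the algebra generated by $\mathcal M_t$. Then $\mathcal A_t\subseteq\mathcal M_t\subseteq\mathcal A_{t+1}$, and $\mathcal M_t$ is invariant under $\mathcal T$.

**Lemma 1.** *An EHNN of order $K$ and depth $T$ separates $G$ and $G'$ if and only if some $(\phi,\phi')\in\mathcal A_T$ has $\phi(\emptyset)\ne\phi'(\emptyset)$.*

*Proof.* A bias is the image of the constant signal under a map in $\mathcal T$. By induction, every channel of $\mathbf A^t$ thus lies in $\mathcal A_t$. Conversely, suppose that the channels of $\mathbf A^t$ generate $\mathcal A_t$. Choose $\eta_t$ to output a basis of $\mathcal A_t$, then $L_t$ to output a spanning set of $\mathcal M_t$, and $\rho_t$ to output a basis of $\mathcal A_{t+1}$. ∎

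A network of order $n$ can imitate one of smaller order by setting weights to zero. When the order is unrestricted, we therefore take $K=n$.

#### Proof of Theorem 1 (Section 3.1)

The Walsh–Hadamard transform

$$(F\phi)(S)=2^{-n/2}\sum_R(-1)^{|R\cap S|}\phi(R)$$

belongs to $\mathcal T$. It is symmetric and satisfies $F^2=I$ and $\|F\phi\|_\infty\le2^{-n/2}\|\phi\|_1$. The same holds for its action on pairs.

Let $Z_t$ consist of those among the $2^{n+1}$ positions whose part in $\mathcal A_{t+2}$ is at most half as large as their part in $\mathcal A_t$. Consider $\psi\in\mathcal A_{t+2}$ orthogonal to $\mathcal A_t$. Inside each old part, at most one new part lies outside $Z_t$. On that new part $\psi$ is constant, and on the old part it sums to zero. At least half of the $\ell_1$-mass of $\psi$ therefore lies on $Z_t$, so

$$\|F\psi\|_\infty\le 2^{-n/2}\|\psi\|_1\le 2^{1-n/2}|Z_t|\,\|\psi\|_\infty.\tag{2}$$

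Suppose $\mathcal M_t\ne\mathcal M_{t+1}$, and take a nonzero $\phi\in\mathcal M_{t+1}$ orthogonal to $\mathcal M_t$. Since $F$ is symmetric and preserves both spaces, $F\phi$ has the same properties. Hence (2) applies to both $\phi$ and $F\phi$. Multiplying the two inequalities gives $|Z_t|\ge2^{n/2-1}$.

A position belongs to $Z_t$ for at most $n+1$ even values of $t$, as its part halves each time. The number of even $t$ with $\mathcal M_t\ne\mathcal M_{t+1}$ is thus at most

$$\frac{(n+1)2^{n+1}}{2^{n/2-1}}=4(n+1)2^{n/2}.$$

So $\mathcal M_t=\mathcal M_{t+1}$ for some $t\le8(n+1)2^{n/2}$. Then $\mathcal A_{t+1}=\mathcal A_{t+2}=\cdots$, and Lemma 1 finishes the proof. ∎

#### Proof of Proposition 1 (Section 3.2)

A *gadget* is a set $B$ of six nodes divided into three pairs. Let $\Gamma_B$ be the group of permutations of $B$ that preserve this division. For $R\subseteq B$, let $x_i,x_i'\in\{0,1\}$ indicate which nodes of pair $i$ lie in $R$, and put $r_i=x_i+x_i'$. Define

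$$\chi_X(R)=\prod_{i=1}^3(x_i-x_i'),\qquad \chi_Z(R)=\tfrac12(r_2-r_1)(r_3-r_1)(r_3-r_2).$$

Both take values in $\{0,\pm1\}$. The support of $\chi_X$ consists of the triples containing none of the three pairs. The support of $\chi_Z$ consists of the remaining triples.

**Lemma 2.** *Let $\chi\in\{\chi_X,\chi_Z\}$. There is a homomorphism $\epsilon:\Gamma_B\to\{\pm1\}$ with $\chi(\gamma R)=\epsilon(\gamma)\chi(R)$. Every function on the subsets of $B$ that transforms by the same rule vanishes wherever $\chi$ does. Moreover, $\sum_{R'\subseteq R}\chi(R')=\chi(R)$, and the Walsh–Hadamard transform of $\chi$ is supported on triples.*

*Proof.* A swap inside a pair negates $\chi_X$ and fixes $\chi_Z$. Exchanging $(x_i,x_i')$ with $(x_j,x_j')$ fixes $\chi_X$ and negates $\chi_Z$. These permutations generate $\Gamma_B$, which gives $\epsilon$.

If $\chi_X(R)=0$, some $r_i$ is even, and the swap inside pair $i$ fixes $R$. If $\chi_Z(R)=0$, then $r_i=r_j$ for some $i\ne j$, and one of the exchanges of these two pairs fixes $R$. In either case $R$ is fixed by an element with $\epsilon=-1$. This proves the vanishing statement.

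The subset sum and the transform of $\chi$ obey the same rule, so both are supported on triples. For a triple $R$, only $R'=R$ contributes to the subset sum. ∎

**Construction.** Take disjoint gadgets $B_g$, one for each conflict $g$. Assign $\chi_X$ to one end of $g$ and $\chi_Z$ to the other, and write $\chi_{g,p}$ for the function assigned to the tile $p$. For a word $w$, set

$$\chi_p(S)=\prod_{g\ni p}\chi_{g,p}(S\cap B_g),\qquad \chi_w=\prod_{p\in w}\chi_p.$$

Distinct tiles of a word use disjoint sets of gadgets. Let $V_w$ be the union of the gadgets used by $w$, and define

$$E(w,s)=\{S\subseteq V_w:\chi_w(S)=s\}.$$

Let $\iota_w$ be the indicator of $E(w,+1)\cup E(w,-1)$. A member of this family determines $w$, through the gadgets it meets and the kind of triple it has in each.

We connect the gadgets by a *scaffold* of order-two edges. Add one anchor node for each gadget and join it to all six nodes of that gadget. Add the three pairs of each gadget as edges. Join the anchors in a path, and attach to its first anchor a tail, which is a path on the remaining $n-7M\ge1$ nodes.

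Both hypergraphs contain the scaffold. For each axiom $(w,s)$, we add $E(w,+1)$ to $G$ and $E(w,s)$ to $G'$. Thus

$$\mathbb 1_E=\mathbb 1_{\rm scaffold}+\sum_{(w,s)}\frac{\iota_w(1+\chi_w)}2,\qquad \mathbb 1_{E'}=\mathbb 1_{\rm scaffold}+\sum_{(w,s)}\frac{\iota_w(1+s\chi_w)}2.\tag{3}$$

**Proof of Part 1.** Take $K=n$ and $\mathcal A=\bigcup_t\mathcal A_t$. Call a signal $\phi$ *known* if $(\phi,\phi)\in\mathcal A$.

The scaffold is the order-two part of both inputs, so its indicator is known. Summing from nodes to pairs, multiplying by this indicator, and summing back performs message passing on the scaffold. Hence scaffold degrees are known, as are distances from the end of the tail, which is the only node of degree one. The anchors are the nodes of degree at least seven, and their distances tell them apart. A gadget consists of the degree-two neighbors of its anchor that are farther from the end of the tail than the anchor is.

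Consequently $|S\cap B_g|$ and the number of scaffold edges inside $S\cap B_g$ are known functions of $S$. Together with $|S|$, they determine $\iota_w$, which is therefore known.

We claim that $(\chi_w,s\chi_w)\in\mathcal A$ for every derivable $(w,s)$. For an axiom, multiply $(2\mathbb 1_E-1,\,2\mathbb 1_{E'}-1)$ by $\iota_w$ to obtain $(\iota_w\chi_w,s\iota_w\chi_w)$. The subset-sum map lies in $\mathcal T$, and by Lemma 2 it sends $\iota_w\chi_w$ to $\chi_w$.

Now let $U=\bigcup_iw_i$ be a word and put $w=\sum_iw_i$. Since $\chi_p^3=\chi_p$,

$$\prod_i\chi_{w_i}=\chi_w\prod_{p\in U\setminus w}\chi_p^2.\tag{4}$$

By Lemma 2, the transform of $\chi_w$ is supported on subsets of $V_w$ of order $k=|V_w|/2$. The other factor in (4) depends only on nodes outside $V_w$ and has positive mean. Let $\Pi_k\in\mathcal T$ keep the sets of order $k$ and zero out the others. Then $F\Pi_kF$ sends (4) to a positive multiple of $\chi_w$. This proves the claim by induction.

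A refutation now gives $(1,-1)\in\mathcal A$, and Lemma 1 applies.

**Proof of Part 2.** The group $\Gamma=\prod_g\Gamma_{B_g}$ permutes $V$. By Lemma 2, each $\chi_p$ transforms by a sign character $\epsilon_p$ of $\Gamma$. For a word $w$, let $N_w$ be the space of scalar signals of order $K$ with

$$\phi(\gamma S)=\prod_{p\in w}\epsilon_p(\gamma)\,\phi(S)\qquad\text{for all }\gamma\in\Gamma.$$

Maps in $\mathcal T$ commute with $\Gamma$, so they preserve $N_w$.

Put $U(S)=\{p:\chi_p(S)\ne0\}$. This is a word because $\chi_X$ and $\chi_Z$ have disjoint supports, and it has at most $|S|\le K$ tiles. Applying Lemma 2 to each gadget gives

$$\phi\in N_w,\quad\phi(S)\ne0\quad\Longrightarrow\quad w\subseteq U(S).\tag{5}$$

Form the sets $\mathcal D_t$ with width $K$, and let

$$\mathcal C_t=\operatorname{span}\{(\phi,s\phi):(w,s)\in\mathcal D_t,\ \phi\in N_w\}.$$

This space is invariant under $\mathcal T$. If a product of signals $\phi_i\in N_{w_i}$ is nonzero, then (5) shows that $\bigcup_iw_i$ is a word with at most $K$ tiles. The product then lies in $N_{\sum_iw_i}$. Hence the algebra generated by $\mathcal C_t$ is contained in $\mathcal C_{t+1}$.

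By (3), the input pair lies in $\mathcal C_0$. Induction gives $\mathcal A_t\subseteq\mathcal C_{t+1}$. By (5), only $w=\emptyset$ contributes at $S=\emptyset$. Separation at depth $T$ therefore requires $(\emptyset,-1)\in\mathcal D_{T+1}$. ∎

#### Proof of Proposition 2 (Section 3.3)

We treat a string on the tape as a set of letters, each tagged with its cell. Two such sets *clash* if they put different letters in one cell.

The *window* of a step consists of the two cells holding the head before and after it. For the start step it is $\{0,1\}$. Restricting the old and new configurations to the window gives a *rule* $(u,v)$, with *sides* $u$ and $v$. Definition 4 gives three properties.

- **(M1)** The sides of a rule clash. Every side contains a head and no idle letter, except the side $\triangleleft\triangleright$ of the start rule. In particular, sides contained in the same configuration have intersecting windows.
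- **(M2)** If a configuration contains one side of a rule, replacing it by the other side gives a configuration. The two are related by a step with that rule.
- **(M3)** Configurations that do not clash are equal. A configuration that shares a letter with a side and does not clash with it contains that side.

For (M3), note that all configurations occupy cell $0$, and that the end markers show whether a string continues into the next cell.

**Construction.** The tiles are all letters in all cells, together with one *token* $\tau$ for each side $u_\tau$ of each rule. We write $\bar\tau$ for the other token of the same rule. There are three kinds of conflict.

- **(C1)** Different letters in the same cell conflict.
- **(C2)** A token $\tau$ conflicts with each letter that clashes with $u_\tau$.
- **(C3)** Tokens of different rules conflict if their windows intersect.

The axioms with sign $+1$ are the seeds and the *moves* $u_\tau\cup\{\tau\}$ and $\{\tau,\bar\tau\}$. The only other axiom is $(c_*,-1)$. No tile is isolated, and Part 1 is immediate.

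A *stage* is either a configuration $c$ or a word $c^\tau=(c\setminus u_\tau)\cup\{\tau\}$ with $u_\tau\subseteq c$. We call $c$ its underlying configuration. The *stage graph* replaces each machine step $c\to c'$ by the path

$$c,\quad c^\tau,\quad c'^{\,\bar\tau},\quad c'.$$

By (M2), every stage with a token lies on one such path. Adjacent stages differ by a move that is compatible with both.

**Proof of Part 2.** Adding moves carries derivability along the stage graph in both directions, without changing the sign. If $a,b$ are derivable, so are $ab$, $\nu(ab)$, and every $a'b'$ with $\nu(a'b')=\nu(ab)$. Adding either half of $a'b'$ gives the other. If $\nu(ab)=c_*$, adding the negative axiom gives a refutation.

**Proof of Part 3.** We first list the ways in which the relevant words can interact. Let $\tau_0$ be the token of $\triangleleft\triangleright$, and let $J$ be the move $\{\triangleleft,\triangleright,\tau_0\}$.

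**Lemma 3.**

*(a) Distinct moves that share a tile are incompatible.*

*(b) If a stage and a move are compatible and share a tile, their sum is an adjacent stage.*

*(c) Distinct compatible stages are adjacent.*

*(d) Let $a$ be a left half and $y\in\{a,a+J\}$. The only move that is compatible with $y$ and shares a tile with it is $J$. A stage compatible with $y$ is $ab$ or $ab+J$ for some right half $b$. If $a'$ is a left half and $a'$ or $a'+J$ is compatible with $y$, then $a'=a$. The same holds with left and right exchanged.*

*Proof.* By (C1) and (C2), a letter compatible with a stage does not clash with its underlying configuration. We use this throughout.

(a) Moves that share a tile have intersecting windows. If they are compatible, (C3) forces them to belong to one rule. The three moves of a rule are pairwise incompatible because its sides clash.

(b) First suppose that the stage is $c^\tau$ and the move belongs to the rule of $\tau$. The move $u_{\bar\tau}\cup\{\bar\tau\}$ conflicts with $\tau$, and the other two moves lead to the neighbors of $c^\tau$.

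In all other cases the shared tile is a letter. The move is then $u_\sigma\cup\{\sigma\}$, and (M3) shows that $u_\sigma$ lies in the underlying configuration $c$. If the stage is $c$, the sum is $c^\sigma$. If it is $c^\tau$, the windows of $\tau$ and $\sigma$ intersect by (M1), contradicting (C3).

(c) If one stage is a configuration, (M3) shows that it underlies the other. Otherwise write the stages as $c^\tau$ and $d^\sigma$.

Suppose $\sigma\ne\bar\tau$. Then $\sigma=\tau$ or the windows are disjoint. In both cases $c$ and $d$ do not clash, so $c=d$. By (M1) the windows intersect, so $\sigma=\tau$ and the stages are equal.

If $\sigma=\bar\tau$, the neighbor $c^\tau+\{\tau,\bar\tau\}$ is compatible with $d^\sigma$ and has the same token. It equals $d^\sigma$ by the previous case.

(d) A move $\{\tau,\bar\tau\}$ can share only $\tau_0$ with $y$. In that case $y=a+J$ contains $\triangleright$, which conflicts with $\bar\tau_0$.

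A compatible move $u_\tau\cup\{\tau\}$ with $\tau\ne\tau_0$ can share only a letter in a negative cell. Its window then lies in cells at most $0$, so $u_\tau$ does not clash with $ab_0$. By (M3) it is contained in $ab_0$. This is impossible, since $u_\tau$ contains a head.

Finally, $y$ contains an idle letter. A stage compatible with $y$ thus has an idle underlying configuration, and its token, if any, is $\tau_0$. The remaining assertions follow by comparing the letters in negative cells, up to the end marker. ∎

Let $\mathcal H$ be the subgraph of the stage graph induced by the stages with at most $K+1$ tiles. Suppose that $\mathcal H$ has no path of length at most $2t+1$ from $\mathcal{LR}$ to $c_*$. We show that there is no refutation with $t$ rounds and width $K$.

Call the following signed words *$\lambda$-basic*:

- the moves, with sign $+1$;
- the words $a,\ a+J,\ b,\ b+J$ for $a\in\mathcal L$ and $b\in\mathcal R$, with sign $+1$;
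- the stages within distance $\lambda$ of $\mathcal{LR}$ in $\mathcal H$, with sign $+1$;
- the stages within distance $\lambda$ of $c_*$ in $\mathcal H$, with sign $-1$.

We claim that for $j\le t$, every member of $\mathcal D_j$ is a sum of pairwise disjoint $(j+1)$-basic signed words. Basic words are nonempty, so the claim excludes $(\emptyset,-1)$. It holds for $j=0$.

Let $j<t$ and $\lambda=j+1$. By induction, a member of $\mathcal D_{j+1}$ is a sum of $\lambda$-basic signed words that all lie inside one word $U$ with $|U|\le K$. Call a sign *active* if some stage inside $U$ is $\lambda$-basic with that sign. By Lemma 3(c), the stages inside $U$ are pairwise adjacent. At most one sign is active, since otherwise $\mathcal H$ has a path of length at most $2\lambda+1\le2t+1$ from $\mathcal{LR}$ to $c_*$.

Let $\mathcal F$ consist of the basic signed words of the first two kinds that lie inside $U$. If a sign is active, also include all stages inside $U$ with that sign. Our summands belong to $\mathcal F$, and every member of $\mathcal F$ is $(\lambda+1)$-basic. It suffices to show that two members of $\mathcal F$ that share a tile sum to $(\emptyset,+1)$ or to a member of $\mathcal F$. We can then merge overlapping summands until they are disjoint.

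For moves and stages this follows from Lemma 3(a)–(c). By symmetry, the remaining case is $y\in\{a,a+J\}$ with $a\in\mathcal L$, together with another member $z$. Lemma 3(d) leaves three possibilities.

- If $z\in\{J,a,a+J\}$, the sum lies in $\{\emptyset,J,a,a+J\}$ and has sign $+1$.
- If $z\in\{b,b+J\}$ with $b\in\mathcal R$, the sum is $ab$ or $ab+J$ with sign $+1$. Since $|ab|=|ab+J|+1$, both stages lie in $\mathcal H$, and the sum is $1$-basic. Thus $+1$ is active and the sum belongs to $\mathcal F$.
- If $z\in\{ab,ab+J\}$, then $ab$ is connected to $\mathcal{LR}$ or to $c_*$. Steps preserve the halting configuration, so closedness gives $b\in\mathcal R$. As before, $z$ is $1$-basic with sign $+1$, so this is the active sign. The sum is $b$ or $b+J$ with sign $+1$.

This proves the claim. A refutation therefore yields a simple path of length at most $2t+1$ in $\mathcal H$ from $\mathcal{LR}$ to $c_*$. The target has no successor, and every other configuration has at most one. Reading backward from $c_*$, every step on the path must therefore point toward $c_*$. The path is a run with at most $(2t+1)/3\le t$ steps, and its configurations occupy at most $K+1$ cells. ∎

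#### Proof of Theorem 2 (Section 3.4)

We first note the size of the hypergraphs obtained from a machine with a fixed alphabet and state set. By Proposition 2(1), there are at most $Cm$ conflicts for a constant $C$. In the construction of Proposition 1, order the anchors by the cells of their conflicts. Number the tail first, and then each anchor followed by its gadget. Every axiom uses gadgets from a range of bounded length, so the bandwidth is bounded by a constant $r$. Each axiom contributes $O(1)$ hyperedges, so the hypergraphs are constructible in polynomial time.

Now take the following machine. On $a_0b_0$, it extends the tape to cell $m+1$, counts through all $2^m$ binary strings on cells $1,\dots,m$, shrinks the tape, and halts in $c_*$. On every other idle configuration it halts in a configuration different from $c_*$.

Choose $m=\lfloor(n-1)/(7C)\rfloor$ and let $G_n,G_n'$ be the resulting hypergraphs. Propositions 2(2) and 1(1) show that some EHNN separates them.

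Suppose that an EHNN of order $K$ and depth $T$ separates them. Proposition 1(2) gives a refutation with $T+1$ rounds and width $K$. Here $K\ge3$, since $K$ bounds the hyperedge orders. The pair $(\{a_0\},\{b_0\})$ is closed, because only $a_0b_0$ among the idle configurations reaches $c_*$. Proposition 2(3) now gives $T+1\ge2^m$ and $K+1\ge m$. Since $m=\Omega(n)$, the theorem follows. ∎

#### Proof of Theorem 3 (Section 3.4)

**Membership.** The partition of $\mathcal A_{t+1}$ is obtained by applying the standard basis of $\mathcal T$ to the indicators of the parts of $\mathcal A_t$ and comparing the resulting counts. By Lemma 1 and Theorem 1, iterating this decides separability in time $2^{O(n)}$.

**Hardness.** Alternating polynomial space equals EXPTIME [4]. After padding, we may fix an EXPTIME-complete language accepted by an alternating Turing machine that uses linear space and has at most two successors per configuration.

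Given an input $x$, encode the configurations of this machine by strings of a common length $O(|x|)$, and call them *facts*. A fact *follows from* a list $P$ of at most two facts if it is accepting, or it is existential with a successor in $P$, or it is universal with all successors in $P$. The *true* facts form the least set closed under this rule. The input is accepted exactly when its initial configuration $f_x$ is true.

Call a left half *well formed* if it spells a list $P$ of at most two facts, possibly with an extra mark, in which case we write $P?$. Call a right half well formed if it spells a list $Q$ of at most one fact. The seeds spell the empty list $\varepsilon$. Our two-sided machine applies the first of the following instructions that fits.

1. If a half is not well formed, halt in a rejecting state.
2. If the left half is $f_x$ without a mark and the right half is $f_x$, halt in $c_*$.
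3. If the left half is $P?$ and the right half is a fact that follows from $P$, output $P$.
4. Otherwise, output the concatenation $PQ$ without a mark.

To output a list means to halt in a fixed configuration that encodes it. These configurations are distinct from each other, from $c_*$, and from the rejecting ones. The procedure needs $m=O(|x|)$ and a fixed alphabet and state set, with $f_x$ stored on the read-only track. As in the proof of Theorem 2, we obtain connected hypergraphs of bounded bandwidth in polynomial time. By Proposition 1, it remains to show that the parity system has a refutation exactly when $f_x$ is true.

Suppose that $f_x$ is true. Take a sequence of distinct facts ending in $f_x$, each following from a list of earlier ones. We show by induction that each is derivable as a right half. Let $f$ follow from such a list $P$. Write $\nu(\cdot,\cdot)$ for the result on the two indicated halves. For an unmarked list $P_1$ of at most one fact, and a fact $f'$ with $(P_1,f')\ne(f_x,f_x)$, we have

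$$\nu(P_1,f')=\nu(P_1f',\varepsilon).\tag{6}$$

Since $P$ does not contain $f_x$, Proposition 2(2) and at most two uses of (6) derive $P$ as a left half. The equalities

$$\nu(P,\varepsilon)=\nu(P?,\varepsilon)=\nu(P?,f)$$

then derive the left half $P?$ and the right half $f$. This completes the induction. One more use of (6), with $P_1=\varepsilon$, derives $f_x$ as a left half. Since $\nu(f_x,f_x)=c_*$, there is a refutation.

Suppose that $f_x$ is not true. Let $\mathcal L$ and $\mathcal R$ consist of the well-formed halves all of whose facts are true. Every configuration in $\mathcal{LR}$ outputs a list of true facts. Conversely, an idle configuration that outputs a list of true facts lies in $\mathcal{LR}$, because instruction 3 discards only a consequence of that list. The only idle configuration that reaches $c_*$ is $(f_x,f_x)$, and neither of its halves lies in $\mathcal L$ or $\mathcal R$. Thus $(\mathcal L,\mathcal R)$ is closed and no configuration in $\mathcal{LR}$ reaches $c_*$. By Proposition 2(3), there is no refutation. ∎

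#### Proof of Proposition 3 (Section 3.4)

Let $G,G'$ be the two hypergraphs. Cut the nodes of $G$ into consecutive blocks $I_1,\dots,I_q$ of size $2r$, where $q\ge2$ and the last blocks may be shorter or empty. For tuples $\mathbf i,\mathbf j$ of nodes of the input, consider the map sending $(I_h,I_{h+1})$ to $(\mathbf i,\mathbf j)$. Let $\mathbf M_h(\mathbf i,\mathbf j)$ be $1$ if this map is injective, preserves node degrees, and sends the hyperedges within its domain to hyperedges. Let it be $0$ otherwise.

Sums, broadcasts and elementwise maps compute all these tensors in constant depth. A product of two such matrices takes a broadcast to order at most $6r$, an elementwise product, and a sum. A balanced tree of products therefore computes the sum of the entries of $\mathbf M_1\cdots\mathbf M_{q-1}$ in depth $O(\log n)$.

On $G$ this sum is positive, as the identity map shows. Suppose that it is positive on $G'$. The local maps then join to a map $\pi$ from the nodes of $G$ to those of $G'$. All hyperedges at a node $v$ lie in two consecutive blocks, so $\pi$ sends them injectively to hyperedges at $\pi(v)$. Since degrees agree, it sends them bijectively. The image of $\pi$ is thus closed under adjacency, and it is all of $G'$ by connectedness. Hence $\pi$ is a bijection and an isomorphism, which is a contradiction. ∎
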